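\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Decentralized Federated Learning: The Optimal Exchange Rate Between Computing and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (DFL) spends local computing in order to save communication. In this paper, we determine how much can be saved by any algorithm when nothing is assumed about the similarity of the local data. Consider a $d$-dimensional smooth strongly convex objective with condition number $\kappa$, a fixed network of diameter $D$, and $\tau_1$ local oracle calls per round. For $\tau_1$ ranging from a polynomial in $d\kappa$ to an exponential in $d$, and over a wide range of accuracies $\epsilon$, the optimal number of communication steps is $\Theta(D\min\{\sqrt{\kappa},\sqrt{d/\log\tau_1}\}\log(1/\epsilon))$, with no hidden logarithmic factors. The lower bound holds for all randomized algorithms with messages of unlimited length. The upper bound is attained by accelerated gradient descent or by a new method, annealed DFL (A-DFL), whichever is faster. Its constant depends on the number of nodes. We then introduce compressed communication into A-DFL. For arbitrary Lipschitz convex losses, the resulting method uses $\widetilde{\mathcal O}(\sqrt d)$ rounds and $\widetilde{\mathcal O}(d^2)$ bits in total. It therefore keeps the bit cost of cutting-plane methods while reducing their number of rounds quadratically.
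\end{abstract}

\begin{IEEEkeywords}
Communication complexity, compressed communication, decentralized optimization, federated learning.
\end{IEEEkeywords}

\section{Introduction}

In federated learning, a group of devices trains one model on data that stay on the devices \cite{mcmahan}. Its decentralized form, DFL, has no server, and every exchange takes place between neighbors in a network. Exchanges are slow compared with arithmetic, so nodes are usually asked to do a good deal of work between them.

Liu, Chen and Zhang \cite{liu} organized this design choice around two numbers: the number $\tau_1$ of local updates and the number $\tau_2$ of inter-node communications in a round. They bounded the error of one such scheme in terms of $(\tau_1,\tau_2)$ and added the difference compression of \cite{choco} to shorten the messages. Their aim was to balance communication and computing costs. Finding the best balance requires knowing how much communication a given amount of computing can replace, over all algorithms.

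In very high dimension, the known answer is that it replaces none. Order $D\sqrt\kappa\log(1/\epsilon)$ communication steps are necessary for algorithms that satisfy a span condition \cite{arjevani,scaman}. Related bounds hold for general randomized algorithms when the dimension is a sufficiently large polynomial \cite{woodworth}. In this regime, the optimal amounts of computing and communication are attained together \cite{scaman,kovalev,lan}.

For an ill-conditioned problem in a given dimension $d$, much less is known. Cutting-plane methods take $\widetilde{\mathcal O}(d)$ rounds, and two parties can run them with $\widetilde{\mathcal O}(d^2)$ bits \cite{tsitsiklis}; see \cite{ghadiri} for recent work on bit complexity. A related model allows $Q$ simultaneous queries to a single function per round \cite{nemirovski}. There, for polynomial $Q$ and nonsmooth functions, Bubeck \emph{et al.} \cite{bubeck} proved a lower bound of order $\sqrt{d/\log^3d}$ rounds. The upper bounds of \cite{bubeck,jambulapati} are $\widetilde{\mathcal O}(d^{1/3}\epsilon^{-2/3})$, which does not improve on cutting planes once $\epsilon\le1/d$.

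These results do not say when local computing starts to help, or how the saving grows with $\tau_1$. We answer both questions up to a factor that depends only on the number $N$ of nodes. Our contributions are the following.
\begin{itemize}
\item \textbf{Design and Convergence of A-DFL:} Each node samples from a Gibbs distribution of its own loss, and the network keeps the means of these distributions in consensus while the temperature falls. Once $\tau_1$ exceeds a fixed polynomial, A-DFL needs $\mathcal O(1+\sqrt{Nd\log N/\log\tau_1})$ rounds per digit of accuracy. It needs neither smoothness nor similar data.
\item \textbf{A Matching Lower Bound:} On every network, every randomized algorithm needs order $D\min\{\sqrt\kappa,\sqrt{d/\log(\tau_1dD)}\}$ communication steps per digit. Local computing therefore starts to help when $\kappa$ reaches order $d/\log\tau_1$.
\item \textbf{Compressed A-DFL:} Compressing the differences of covariance matrices gives $\widetilde{\mathcal O}(\sqrt{Nd})$ rounds and $\widetilde{\mathcal O}(Nd^2)$ bits per link simultaneously, with polynomial local computing.
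\end{itemize}

Section II gives the system model and Section III the design of A-DFL. Section IV states the upper and lower bounds. Section V adds compression, Section VI discusses what remains open, and Section VII concludes. Complete proofs are in the appendices.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\B$ for the closed unit ball of $\mathbb R^d$. Positive definite matrices $\Sigma,\Sigma'$ are \emph{within a factor} $a$ if $\Sigma/a\preceq\Sigma'\preceq a\Sigma$. The letters $c,C$ denote positive absolute constants whose values may change. The constants in $\mathcal O$ and $\Omega$ are absolute, and $\widetilde{\mathcal O}$ hides powers of $\log(Nd/\epsilon)$.

\section{System Model}

The network is a known connected graph with $N\ge2$ nodes and diameter $D$. Node $i$ owns a convex loss $F_i$ of a model $w\in\mathbb R^d$, $d\ge2$. The task is to minimize
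\begin{equation}
F(w)=\frac1N\sum_{i=1}^NF_i(w),
\end{equation}
whose minimizer and minimum are $w^*$ and $F^*$.

\textbf{Local computing:} An \emph{oracle call} at node $i$ returns the value and a (sub)gradient of $F_i$ at a point of the node's choice. Computing cost is measured in oracle calls.

\textbf{Inter-node communication:} In one \emph{communication step}, every node may send any message to each neighbor. Message length is unrestricted until Section V.

As in \cite{liu}, a \emph{round} consists of at most $\tau_1$ adaptively chosen oracle calls per node, followed by $\tau_2\ge1$ communication steps. Nodes may share randomness, and no update rule is prescribed. Our algorithms take $\tau_2=2D$, which suffices to gather messages at a \emph{root} node along a shortest-path tree and to broadcast a reply. The lower bound holds for every $\tau_2$.

\section{Design of A-DFL}

\subsection{Motivation}
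A gradient describes a loss near one point. A node that can afford many oracle calls should send a description that stays valid over a larger region. Samples from a distribution are such a description: by reweighting, roughly $e^s$ samples represent the distributions within divergence $s$ of the sampled one \cite{chatterjee}. We will follow a path of distributions along which, per digit of accuracy, the square roots of the divergences add up to $\mathcal O(\sqrt{Nd})$. About $\sqrt{Nd/s}$ rounds should then suffice.

\subsection{A-DFL}
We describe the method for minimization over $\B$. For a \emph{tilt} $\theta_i\in\mathbb R^d$ and an inverse temperature $\beta\ge0$, let
\begin{equation}\label{gibbs}
q_i(w)\propto\exp\bigl(\ip{\theta_i}{w}-\beta F_i(w)\bigr),\qquad w\in\B,
\end{equation}
and let $m_i$ and $\Sigma_i$ be its mean and covariance. We call $\Theta=(\theta_1,\dots,\theta_N)$ \emph{balanced} if $\sum_i\theta_i=0$. The \emph{consensus error} is
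\begin{equation}\label{rho}
\rho(\Theta,\beta)=\min_z\Bigl(\sum_{i=1}^N\|m_i-z\|^2_{\Sigma_i^{-1}}\Bigr)^{1/2}.
\end{equation}
For each $\beta$ there is exactly one balanced $\Theta(\beta)$ with zero consensus error (Appendix A). A-DFL tracks this \emph{central path}.

Put $P=Nd/\epsilon$ and $n=\lfloor\sqrt{\tau_1}\rfloor$. Define the grid $\beta_g=(1+h)^g-1$ with $h=1/(N(d+2))$. Let $G$ be the first index with $\beta_G\ge C_0d/\epsilon$, where $C_0$ is the constant of Lemma \ref{geom}. Let $r>0$ be a sufficiently small absolute constant.

Suppose that node $i$ has drawn a batch $w_{i1},\dots,w_{in}$ from \eqref{gibbs}. The \emph{candidate} for a target $\beta'>\beta$ is a minimizer of the convex function
\begin{equation}\label{cand}
\widehat\Theta\mapsto\sum_{i=1}^N\log\sum_{j=1}^ne^{\ip{\hat\theta_i-\theta_i}{w_{ij}}-(\beta'-\beta)F_i(w_{ij})}
\end{equation}
over balanced $\widehat\Theta$ with $\sum_i\|\hat\theta_i\|\le5N(\beta_G+d)$. Computing it takes no oracle calls. The root does not know how far its samples can be trusted, so it proposes all targets and has the nodes test them. Algorithm \ref{alg1} gives the procedure.

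\begin{algorithm}[t]
\caption{A-DFL}\label{alg1}
\begin{algorithmic}[1]
\STATE Set $g=0$ and $\Theta=0$.
\WHILE{$g<G$}
\STATE \emph{Local computing:} node $i$ draws $\lceil C\log P\rceil$ batches of $n$ samples from \eqref{gibbs} at $(\theta_i,\beta_g)$ and evaluates $F_i$ on them.
\STATE \emph{Communication:} the root gathers these data. It computes and broadcasts a candidate for each batch and each target $\beta_{g'}$, $g<g'\le G$.
\STATE \emph{Local computing:} node $i$ estimates $m_i$ and $\Sigma_i$ at each candidate from $P^{\mathcal O(1)}$ fresh samples.
\STATE \emph{Communication:} the root evaluates \eqref{rho} with these estimates. Among the candidates with value at most $3r$, it selects one with the largest $g'$. It broadcasts this candidate as the new $(\Theta,g)$, together with the minimizing $z$.
\ENDWHILE
\STATE Output the last $z$.
\end{algorithmic}
\end{algorithm}

\subsection{Relation to Existing Methods}
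With one node, the central path is that of simulated annealing \cite{kalai}, which is the central path of the entropic barrier \cite{eldan,abernethy}. With several nodes, it is a form of interior-point Lagrangian decomposition \cite{necoara}, which assumes that barriers are given explicitly. These works already suggest $\widetilde{\mathcal O}(\sqrt{Nd})$ rounds with polynomial computing. What we add is the dependence on $\tau_1$, its optimality, and the bit bound of Section V. Step \eqref{cand} is a Monte Carlo likelihood maximization in the sense of \cite{geyer}, and our count of adaptive temperature steps is in the spirit of \cite{svv}.

\section{Convergence Analysis}

\subsection{Preliminaries}
We consider two classes of convex local losses, and accuracies $\epsilon\in(0,1/2]$.

\begin{assumption}\label{lip}
The domain is $\B$, and each $F_i$ is $1$-Lipschitz with $F_i(0)=0$. An $\epsilon$-solution is a point $w\in\B$ with $F(w)-F^*\le\epsilon$.
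\end{assumption}

\begin{assumption}\label{smooth}
The domain is $\mathbb R^d$, each $F_i$ is differentiable, and $F$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. An $\epsilon$-solution is a point $w$ with $\|w-w^*\|\le\epsilon\|w^*\|$.
\end{assumption}

Thus $\kappa$ is the global condition number of \cite{scaman}.

\begin{definition}[\textbf{Optimal Communication Cost}]
$R^*(\tau_1)$ is the least $R$ for which some algorithm, using at most $\tau_1$ calls per node per round and at most $R$ communication steps, outputs an $\epsilon$-solution at a designated node with probability at least $3/4$ on every instance satisfying Assumption \ref{smooth}.
\end{definition}

\subsection{Convergence Results}

\begin{proposition}[\textbf{Convergence of A-DFL}]\label{upper}
There is an absolute constant $C$ such that the following holds, with
\[
K=1+\sqrt{\frac{Nd\log N}{\log\tau_1}}.
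\]
\textup{1)} Under Assumption \ref{lip}, if $\tau_1\ge(Nd/\epsilon)^C$, then with probability at least $3/4$ A-DFL finds an $\epsilon$-solution in $\mathcal O(K\log(d/\epsilon))$ rounds.\\
\textup{2)} Under Assumption \ref{smooth}, if $\tau_1\ge(Nd\kappa)^C$, then
\[
R^*(\tau_1)=\mathcal O\Bigl(D\min\{\sqrt\kappa,K\}\log\frac{Nd\kappa}{\epsilon}\Bigr).
\]
\end{proposition}
\begin{proof}
Appendix A contains the full proof; here is an outline. Between two points of the central path, the total symmetrized divergence equals $N$ times the increase of $\beta$ times the decrease of the mean loss. The mean loss is within $d/\beta$ of $F^*$, so the Cauchy--Schwarz inequality bounds the number of steps of divergence $s$. Such a step succeeds with $N^{\mathcal O(s)}P^{\mathcal O(1)}$ samples, because the log-likelihood ratio is concave and so has an exponential upper tail. Part 2 follows by restarting.
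\end{proof}

\begin{proposition}[\textbf{Lower Bound}]\label{lower}
On any connected network and for any $\tau_1\ge1$, let
\[
k=\frac18\min\Bigl\{\sqrt{\kappa-1},\ \sqrt{\frac d{\log(16\tau_1d^2D)}}\Bigr\}.
\]
If $k\ge2$, then
\begin{equation}\label{lb}
R^*(\tau_1)\ge D\Bigl(\min\Bigl\{\frac k2\log\frac1{2\epsilon},\frac{d-1}4\Bigr\}-2\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
Appendix B contains the full proof. In outline, the minimizer lies at the end of a path with random orthogonal steps of geometrically decreasing length. Each vertex is surrounded by a flattened ball. One node holds the squared distance to the convex hull of the even-numbered balls, and a node at distance $D$ holds the same for the odd-numbered ones. The radii shrink just fast enough that each ball hides all later ones from the available oracle calls. The path can then be uncovered only by passing information back and forth.
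\end{proof}

\begin{corollary}[\textbf{Optimal Exchange Rate}]\label{main}
Let $\kappa\ge257$, $(Nd\kappa)^C\le\tau_1\le e^{cd}$ and $e^{-\sqrt d}\le\epsilon\le1/(Nd\kappa)$. Put
\[
T(\tau_1)=D\min\Bigl\{\sqrt\kappa,\sqrt{\frac d{\log\tau_1}}\Bigr\}\log\frac1\epsilon .
\]
Then $c\,T(\tau_1)\le R^*(\tau_1)\le C\sqrt{N\log N}\,T(\tau_1)$.
\end{corollary}
\begin{proof}
The upper bound is Proposition \ref{upper}. In Proposition \ref{lower}, the hypotheses give $\log(16\tau_1d^2D)\le2\log\tau_1$, $k\ge2$, and $4\le\frac k2\log\frac1{2\epsilon}\le\frac{d-1}4$.
\end{proof}

\begin{corollary}[\textbf{Optimal Balance}]
Let a communication step cost $1$ and an oracle call at the busiest node cost $1/\varrho$, where $\varrho$ is an integer. If the hypotheses of Corollary \ref{main} hold with $\varrho$ in place of $\tau_1$, then the least worst-case total cost lies between $c\,T(\varrho)$ and $C\sqrt{N\log N}\,T(\varrho)$.
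\end{corollary}
\begin{proof}
For the upper bound take $\tau_1=\varrho$. If some node can make more than $\varrho Dd$ calls, the worst-case cost exceeds $Dd\ge T(\varrho)$. Otherwise apply Proposition \ref{lower} with $\tau_1=\varrho Dd\le\varrho^2$.
\end{proof}

\begin{remark}[\textbf{Impact of $\tau_1$ and $\kappa$}]
While $\kappa\le d/\log(16\tau_1d^2D)$, accelerated gradient descent with one call per round matches \eqref{lb} up to an absolute constant, for the $\kappa$ and $\epsilon$ of Corollary \ref{main} and every $N$. Beyond this threshold, polynomial local computing removes $\kappa$ from the convergence rate. Further savings are expensive: reducing communication by a large factor $a$ requires $\log\tau_1$ to grow by a factor of order $a^2$.
\end{remark}

\begin{remark}[\textbf{Parallel Queries}]
Two adjacent nodes can simulate $Q$ simultaneous queries to $F$ with $\tau_1=Q$. For large $\kappa$ and the accuracies above, Proposition \ref{lower} therefore gives $\Omega(\sqrt{d/\log(Qd)}\log(1/\epsilon))$ rounds in the model of \cite{nemirovski,bubeck}, even for smooth strongly convex functions. The idea of hiding a chain behind a convex wall is due to \cite{bubeck}. Our wall is different in that it works at all scales at once and is compatible with strong convexity.
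\end{remark}

\section{A-DFL Based on Compressed Communication}

\subsection{The Learning Strategy of CA-DFL}
A-DFL transmits all its samples. With short temperature steps, means and covariances suffice, but a covariance matrix still has $d^2$ entries. Compressed A-DFL (CA-DFL) therefore keeps an approximation $\widehat\Sigma_i$ at both node $i$ and the root, and corrects it only in the directions where it has become inaccurate.

Given a fresh estimate $\widetilde\Sigma_i$, node $i$ diagonalizes
\[
\widehat\Sigma_i^{-1/2}\widetilde\Sigma_i\widehat\Sigma_i^{-1/2}=\sum_{j=1}^de^{a_j}u_ju_j^\top .
\]
With $\gamma=1/100$, the update is
\begin{equation}\label{comp}
\widehat\Sigma_i\leftarrow\widehat\Sigma_i+\sum_{j:|a_j|>\gamma}(e^{a_j}-1)\,\widehat\Sigma_i^{1/2}u_ju_j^\top\widehat\Sigma_i^{1/2}.
\end{equation}
Each term is sent as one vector and one sign. Algorithm \ref{alg2} gives the method. Its step size $\alpha$, of order $(Nd\log d)^{-1/2}$, is fixed in Appendix C. All transmitted numbers are rounded to $\mathcal O(\log P)$ bits, and the root adjusts its own $\Delta_i$ so that the tilts stay exactly balanced.

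Compressing differences against a shared copy is the idea used in \cite{choco,liu}, and \cite{fednl} applies it to Hessians. Lazy spectral updates appear in interior-point methods for semidefinite programs \cite{jiang}. The slow variation of log-concave covariances in Frobenius norm was observed in \cite{laddha}.

\begin{algorithm}[t]
\caption{CA-DFL}\label{alg2}
\begin{algorithmic}[1]
\STATE Set $\Theta=0$, $\beta=\alpha$ and $\widehat\Sigma_i=I/(d+2)$.
\LOOP
\STATE \emph{Local computing:} node $i$ samples from \eqref{gibbs} and forms estimates $\tilde m_i,\widetilde\Sigma_i$.
\STATE \emph{Communication:} node $i$ sends $\tilde m_i$ and the terms of \eqref{comp}.
\STATE The root computes $z=(\sum_i\widehat\Sigma_i^{-1})^{-1}\sum_i\widehat\Sigma_i^{-1}\tilde m_i$. If $\beta\ge C_0d/\epsilon$, it outputs $z$ and stops.
\STATE The root sends $\Delta_i=\widehat\Sigma_i^{-1}(z-\tilde m_i)$ to node $i$.
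\STATE Set $\theta_i\leftarrow(1+\alpha)(\theta_i+\Delta_i)$ and $\beta\leftarrow(1+\alpha)\beta$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis of CA-DFL}

\begin{proposition}[\textbf{Convergence of CA-DFL}]\label{bits}
Let Assumption \ref{lip} hold, let $N\le d$, and put $P=Nd/\epsilon$. With $\tau_1$ polynomial in $d$ and $\log P$, CA-DFL finds an $\epsilon$-solution with probability at least $3/4$ in
\[
\mathcal O\bigl(\sqrt{Nd\log d}\,\log P\bigr)\ \text{rounds},
\]
while sending $\mathcal O(Nd^2\sqrt{\log d}\,\log^2P)$ bits in total over each link.
\end{proposition}
\begin{proof}
See Appendix C. The consensus error stays small as long as each $\widehat\Sigma_i$ is within a constant factor of $\Sigma_i$. In one round the covariances move by $\mathcal O(1)$ in relative Frobenius distance, while each transmitted vector removes $\gamma^2$ from the squared tracking error. Hence only $\mathcal O(\sqrt{Nd})$ vectors are sent per round on average.
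\end{proof}

\section{Discussion}

The results have the following limits. The two sides of Corollary \ref{main} differ by $\sqrt{N\log N}$, and we do not claim that this factor is necessary. For $\kappa\gg d$, we do not determine $R^*(\tau_1)$ when $\tau_1$ is below our polynomial threshold. The lower bound stops growing at order $Dd$, which is the reason for the restriction $\epsilon\ge e^{-\sqrt d}$. The bit count of Proposition \ref{bits} matches that of \cite{tsitsiklis} up to logarithms, but we do not prove that it is optimal.

Our algorithms use exact values of the local losses, and their polynomial costs are large. They establish what is possible and have not been tested as training methods. The lower bound also applies to stochastic-gradient methods, since an exact gradient is a stochastic gradient with zero variance.

\section{Conclusion}

On a fixed network, once local computing exceeds a polynomial threshold, the optimal communication cost per digit of accuracy has order $D\min\{\sqrt\kappa,\sqrt{d/\log\tau_1}\}$. This identifies both the point at which computing begins to replace communication and the rate at which it does so. With compressed covariances, the number of rounds that is optimal for polynomial computing is reached, up to logarithms, with $\widetilde{\mathcal O}(d^2)$ bits.

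\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{liu} W. Liu, L. Chen, and W. Zhang, ``Decentralized federated learning: Balancing communication and computing costs,'' arXiv:2107.12048, 2021.
\bibitem{choco} A. Koloskova, S. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{ICML}, 2019.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{woodworth} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
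\bibitem{kovalev} D. Kovalev, A. Salim, and P. Richt\'arik, ``Optimal and practical algorithms for smooth and strongly convex decentralized optimization,'' in \emph{NeurIPS}, 2020.
\bibitem{lan} G. Lan, S. Lee, and Y. Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' \emph{Math. Program.}, 2020.
\bibitem{tsitsiklis} J. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, 1987.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146, 2024.
\bibitem{nemirovski} A. Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, 1994.
\bibitem{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' in \emph{NeurIPS}, 2019.
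\bibitem{jambulapati} A. Jambulapati, A. Sidford, and K. Tian, ``Closing the computational-query depth gap in parallel stochastic convex optimization,'' arXiv:2406.07373, 2024.
\bibitem{chatterjee} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, 2018.
\bibitem{kalai} A. Kalai and S. Vempala, ``Simulated annealing for convex optimization,'' \emph{Math. Oper. Res.}, 2006.
\bibitem{eldan} S. Bubeck and R. Eldan, ``The entropic barrier: A simple and optimal universal self-concordant barrier,'' in \emph{COLT}, 2015.
\bibitem{abernethy} J. Abernethy and E. Hazan, ``Faster convex optimization: Simulated annealing with an efficient universal barrier,'' in \emph{ICML}, 2016.
\bibitem{necoara} I. Necoara and J. Suykens, ``Interior-point Lagrangian decomposition method for separable convex optimization,'' \emph{J. Optim. Theory Appl.}, 2009.
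\bibitem{geyer} C. Geyer and E. Thompson, ``Constrained Monte Carlo maximum likelihood for dependent data,'' \emph{J. Roy. Statist. Soc. B}, 1992.
\bibitem{svv} D. \v{S}tefankovi\v{c}, S. Vempala, and E. Vigoda, ``Adaptive simulated annealing: A near-optimal connection between sampling and counting,'' \emph{J. ACM}, 2009.
\bibitem{fednl} M. Safaryan, R. Islamov, X. Qian, and P. Richt\'arik, ``FedNL: Making Newton-type methods applicable to federated learning,'' in \emph{ICML}, 2022.
\bibitem{jiang} H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song, ``A faster interior point method for semidefinite programming,'' in \emph{FOCS}, 2020.
\bibitem{laddha} A. Laddha, Y. T. Lee, and S. Vempala, ``Strong self-concordance and sampling,'' in \emph{STOC}, 2020.
\bibitem{lv06} L. Lov\'asz and S. Vempala, ``Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization,'' in \emph{FOCS}, 2006.
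\bibitem{fmw} M. Fradelizi, M. Madiman, and L. Wang, ``Optimal concentration of information content for log-concave densities,'' in \emph{High Dimensional Probability VII}, 2016.
\bibitem{lv07} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, 2007.
\bibitem{klartag} B. Klartag, ``Logarithmic bounds for isoperimetry and slices of convex sets,'' \emph{Ars Inveniendi Analytica}, 2023.
\bibitem{bhatia} R. Bhatia, \emph{Positive Definite Matrices}. Princeton Univ. Press, 2007, Ch.~6.
\end{thebibliography}

\appendices

\section{Proof of Proposition \ref{upper}}

\subsection{Preliminaries of Proof}
Let $q\propto e^{-V}$ on $\B$, where $V$ is convex and $\Lambda$-Lipschitz, with mean $m$ and covariance $\Sigma$. A \emph{standardized marginal} is $Y=\ip{u}{w-m}$ with $w\sim q$ and $\|u\|_\Sigma=1$. We use three published results.

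\begin{fact}[\cite{lv06}]\label{sample}
One can sample from $q$ within total variation distance $\zeta$ using a number of evaluations of $V$ that is polynomial in $d$, $\log(2+\Lambda)$ and $\log(1/\zeta)$.
\end{fact}

\begin{fact}[\cite{fmw}]\label{varent}
$\Var_qV\le d$. Applying this to $tV$ and integrating over $t\ge1$ gives $\E_qV\le\min V+d$.
\end{fact}

\begin{fact}[\cite{lv07}]\label{tail}
Every standardized marginal satisfies $\Pr(|Y|>t)\le e^{1-t}$. In particular, its moments of each fixed order are bounded by an absolute constant.
\end{fact}

\begin{lemma}\label{geom}
There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following properties.\\
\textup{1)} If $\|\delta\|_\Sigma\le c_0$, then $\E_qe^{\ip\delta{w-m}}\le2$, and the covariance of the density proportional to $qe^{\ip\delta w}$ is within a factor $1.1$ of $\Sigma$.\\
\textup{2)} If $\|z-m\|_{\Sigma^{-1}}\le c_0$, then $z\in\B$ and $V(z)\le\min V+C_0d$.\\
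\textup{3)} $(4e)^{-1}(d+\Lambda)^{-2}I\preceq\Sigma\preceq I$.
\end{lemma}
\begin{proof}
1) For $\|\delta\|_\Sigma\le1/4$, Fact \ref{tail} shows that $e^{\ip\delta{w-m}}$ is within $\mathcal O(\|\delta\|_\Sigma)$ of $1$ in $L^2(q)$. The same holds after normalization. By Cauchy--Schwarz, tilting changes the first two moments of every standardized marginal by $\mathcal O(\|\delta\|_\Sigma)$.

2) A standardized marginal has bounded fourth moment, so H\"older's inequality gives $\E Y_+=\E|Y|/2\ge2c'$ for an absolute $c'>0$. By the Paley--Zygmund inequality, $\Pr(Y>c')\ge c'^2$. Put $C_0=2/c'^2$ and take $c_0\le c'$. By Fact \ref{varent} and Markov's inequality, the closed convex set $S=\{w\in\B:V(w)\le\min V+C_0d\}$ has probability at least $1-c'^2/2$. If $z\notin S$, a separating hyperplane gives a standardized marginal with $Y\le c_0$ on $S$. This is a contradiction.

3) The upper bound is clear. Fix a unit vector $u$ and put $a=1/(2(d+\Lambda))$. The maps $w\mapsto(1-a)w\pm au$ send $\B$ into itself and move points by at most $2a$. They push $q$ forward to densities that are at most $e^{2a\Lambda}(1-a)^{-d}q\le eq$. Averaging $\ip u{w-m}^2$ over the two images gives $e\,u^\top\Sigma u\ge a^2$.
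\end{proof}

\subsection{The Supporting Lemmas}
Let Assumption \ref{lip} hold and define
\[
\Phi_\beta(\Theta)=\sum_i\log\int_\B e^{\ip{\theta_i}w-\beta F_i(w)}\,dw .
\]
Its gradient is $(m_i)_i$, and its Hessian is block diagonal with blocks $\Sigma_i$. Restrict the $i$-th integral to a ball of radius $1/4$ in $\B$ on which $\ip{\theta_i}w\ge\|\theta_i\|/2$. Since $|F_i|\le1$, this gives
\[
\Phi_\beta(\Theta)-\Phi_\beta(0)\ge\tfrac12\sum_i\|\theta_i\|-N(2\beta+d\log4),
\]
and consequently
\begin{equation}\label{bounded}
\Phi_\beta(\Theta)\le\Phi_\beta(0)+1\ \Rightarrow\ \sum_i\|\theta_i\|\le5N(\beta+d).
\end{equation}
So $\Phi_\beta$ has a unique balanced minimizer. Its optimality condition says that all $m_i$ coincide, so it is the central point $\Theta(\beta)$. We write $\|\Delta\|_\Theta^2=\sum_i\|\Delta_i\|_{\Sigma_i}^2$, with the covariances taken at $(\Theta,\beta)$.

\begin{lemma}\label{central}
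Let $\Theta$ be balanced, $\Theta^*=\Theta(\beta)$ and $\rho=\rho(\Theta,\beta)$.\\
\textup{1)} If $\|\Theta-\Theta^*\|_{\Theta^*}\le c_0$, then $\rho\le2\|\Theta-\Theta^*\|_{\Theta^*}$.\\
\textup{2)} If $\rho\le c_0/2$, then $\|\Theta-\Theta^*\|_{\Theta^*}\le2\rho$ and $\sum_i\|\theta_i\|\le5N(\beta+d)$.\\
\textup{3)} If $\|z-m_i\|_{\Sigma_i^{-1}}\le c_0$ for all $i$, then $z\in\B$ and $F(z)\le F^*+C_0d/\beta$.
\end{lemma}
\begin{proof}
1) Let $m^*$ be the central mean. Then $m_i-m^*=\bar\Sigma_i(\theta_i-\theta_i^*)$, where $\bar\Sigma_i$ is the average covariance along the segment. By Lemma \ref{geom}, both $\bar\Sigma_i$ and $\Sigma_i$ are within a factor $1.1$ of the central covariance. Take $z=m^*$ in \eqref{rho}.

2) For balanced $\Delta$ with $\|\Delta\|_\Theta=1$, the function $t\mapsto\Phi_\beta(\Theta+t\Delta)$ has derivative at least $-\rho$ at $0$. Its second derivative is at least $1/1.1$ on $[0,c_0]$. Hence $\|\Theta^*-\Theta\|_\Theta\le1.1\rho$ and $\Phi_\beta(\Theta)\le\Phi_\beta(\Theta^*)+1.1\rho^2$. Apply Lemma \ref{geom} and \eqref{bounded}.

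3) By Lemma \ref{geom}, $\beta F_i(z)-\ip{\theta_i}z\le\beta F_i(w^*)-\ip{\theta_i}{w^*}+C_0d$. Sum over $i$.
\end{proof}

Let $q_i^\beta$ be the central densities, and put
\begin{align*}
\mathcal E(\beta)&=\frac1N\sum_i\E_{q_i^\beta}F_i-F^*,\\
J(\beta,\beta')&=\sum_i\bigl[\KL(q_i^{\beta'}\|q_i^\beta)+\KL(q_i^\beta\|q_i^{\beta'})\bigr].
\end{align*}

\begin{lemma}\label{length}
We have $J(\beta_g,\beta_{g+1})\le1$ for all $g$. Any family of intervals $[\beta,\beta']\subseteq[0,\beta_G]$ that have disjoint interiors and satisfy $J(\beta,\beta')>s$ has $\mathcal O((1+\sqrt{Nd/s})\log(d/\epsilon))$ members.
\end{lemma}
\begin{proof}
The means coincide and the tilts sum to zero. Jensen's inequality and Fact \ref{varent} therefore give $0\le\mathcal E(\beta)\le d/\beta$. Also $\mathcal E\le2$, so
\begin{equation}\label{energy}
0\le\mathcal E(\beta)\le\frac{d+2}{1+\beta}.
\end{equation}
The $i$-th term of $J$ equals
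\[
\ip{\theta_i'-\theta_i}{m'-m}+(\beta'-\beta)\bigl(\E_{q_i^\beta}F_i-\E_{q_i^{\beta'}}F_i\bigr),
\]
where primes refer to $\beta'$. The inner products sum to zero, so
\begin{equation}\label{J}
J(\beta,\beta')=N(\beta'-\beta)\bigl(\mathcal E(\beta)-\mathcal E(\beta')\bigr).
\end{equation}
Thus $\mathcal E$ is nonincreasing, and $J(\beta_g,\beta_{g+1})\le Nh(d+2)=1$.

Put $H=\log(1+\beta_G)$. At most $H/\log2$ intervals of the family have $1+\beta'>2(1+\beta)$. For the others, $\sum(\beta'-\beta)/(1+\beta)\le2H$. Integration by parts and \eqref{energy} give
\begin{align*}
\sum(1+\beta)\bigl(\mathcal E(\beta)-\mathcal E(\beta')\bigr)&\le\mathcal E(0)+\int_0^{\beta_G}\mathcal E(t)\,dt\\
&\le(d+2)(1+H).
\end{align*}
By \eqref{J} and Cauchy--Schwarz, $\sum\sqrt J\le\sqrt{2N(d+2)}\,(1+H)$, and each term exceeds $\sqrt s$.
\end{proof}

\begin{lemma}\label{step}
Let $\Theta$ be balanced with $\rho(\Theta,\beta)\le4r$. Let $\beta<\beta'\le\beta_G$ and $J(\beta,\beta')\le s$, where $s\ge1$. There is an absolute $C_1$ such that, if $n\ge N^{C_1s}P^{C_1}$, the candidate computed from one batch of exact samples satisfies $\rho(\widehat\Theta,\beta')\le2r$ with probability at least an absolute positive constant.
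\end{lemma}
\begin{proof}
Write $q_i$ for the sampled density, $q_i'=q_i^{\beta'}$, and $\ell_i=\log(q_i'/q_i)$.

\textbf{The mean of $\ell_i$:} Let $m$ be the central mean at $\beta$ and let $\delta=\theta_i(\beta)-\theta_i$. By Lemma \ref{central}, $\delta$ has norm at most $8r\le c_0$ with respect to the covariance of $q_i^\beta$. Lemma \ref{geom} then gives
\[
\log(q_i^\beta/q_i)(w)\le\ip\delta{w-m}+\log2 .
\]
The Donsker--Varadhan inequality and the same lemma give $\E_{q_i'}\ip\delta{w-m}\le s+\log2$. Hence $\E_{q_i'}\ell_i\le2s+2\log2\le4s$.

\textbf{The tail of $\ell_i$:} Let $\pi(t)=q_i'(\ell_i\ge t)$. For $u\ge0$ we have $q_i'(\ell_i<-u)\le e^{-u}$. Thus $\pi(-2)\ge3/4$ and $\E_{q_i'}(\ell_i)_+\le5s$, so that $\pi(20s)\le1/4$. Since $\beta'>\beta$, the function $\ell_i$ is concave. The set $\{(w,t):\ell_i(w)\ge t\}$ is therefore convex, and $\pi$ is log-concave by Pr\'ekopa's theorem. It follows that $\pi(22js)\le3^{-j}$ for all $j\ge1$.

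Put $\eta=cr^2/N$ with $c$ sufficiently small. We can then fix $t=\mathcal O(s\log N)$ with $q_i'(\ell_i\ge t)\le\eta^2$ for all $i$.

\textbf{The objective on a sphere:} Let $m'$ and $\Sigma_i'$ be the mean and covariance of $q_i'$, and define
\[
Z_i(\Delta_i)=\frac1n\sum_je^{\ell_i(w_{ij})}e^{\ip{\Delta_i}{w_{ij}-m'}} .
\]
For balanced $\Delta$, the value of \eqref{cand} at $\Theta(\beta')+\Delta$ is $\sum_i\log Z_i(\Delta_i)$ plus a constant.

Set $y_{ij}=\Sigma_i'^{-1/2}(w_{ij}-m')$. By \eqref{bounded} and Lemma \ref{geom}, $\|y_{ij}\|\le P^{\mathcal O(1)}$. Consider the tensors
\[
\frac1n\sum_je^{\ell_i(w_{ij})}\mathbf 1\{\ell_i(w_{ij})<t\}\,y_{ij}^{\otimes p},\qquad p=0,1,2,3 .
\]
By Chebyshev's inequality, all of them are within $\eta$ of their expectations in Frobenius norm, except with probability $e^{2t}P^{\mathcal O(1)}/n$. Evaluated on a unit vector, each expectation differs by $\mathcal O(\eta)$ from the $p$-th moment of the corresponding standardized marginal of $q_i'$. This follows from Cauchy--Schwarz and Fact \ref{tail}.

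Now drop from $Z_i$ the terms with $\ell_i\ge t$, and use $e^u\ge1+u+u^2/2+u^3/6$. Simultaneously for all $\Delta_i$ with $a=\|\Delta_i\|_{\Sigma_i'}\le r$, we obtain
\[
Z_i(\Delta_i)\ge1+a^2/2-Ca^3-C\eta .
\]
As $r$ is small, $\log Z_i(\Delta_i)\ge a^2/4-C\eta$. On the sphere $\|\Delta\|_{\Theta(\beta')}=r$, therefore,
\[
\sum_i\log Z_i(\Delta_i)\ge r^2/4-CN\eta>r^2/8 .
\]

\textbf{The objective at the center:} By independence, $\E\prod_iZ_i(0)=1$. So $\sum_i\log Z_i(0)\le r^2/8$ with probability at least $1-e^{-r^2/8}$. For large $C_1$, this event and the preceding one hold together with at least half that probability.

The objective is convex, and its center $\Theta(\beta')$ is feasible by \eqref{bounded}. Every minimizer thus lies inside the sphere, and Lemma \ref{central} finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}

\textbf{Part 1:} Take $s=\log\tau_1/(4C_1\log N)$. For $\tau_1\ge P^C$ we have $s\ge1$ and $n\ge N^{C_1s}P^{C_1}$. There are $P^{\mathcal O(1)}$ iterations and candidates, and all tilts have norm $P^{\mathcal O(1)}$.

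Apply Fact \ref{sample} with $\zeta=1/(nP^{\mathcal O(1)})$. Except with probability $1/12$, we may treat all samples as exact. A round uses $n(P\log\tau_1)^{\mathcal O(1)}\le\tau_1$ calls per node.

By Fact \ref{tail} and Chebyshev's inequality, $P^{\mathcal O(1)}$ samples estimate $\Sigma_i^{-1/2}m_i$, and $\Sigma_i$ relative to itself, to any inverse-polynomial accuracy. Hence, except with probability $1/12$, every candidate with $\rho\le2r$ passes the test, and every passing candidate and its point $z$ satisfy $\sum_i\|m_i-z\|^2_{\Sigma_i^{-1}}\le(4r)^2$.

The starting point is central, so $\rho\le4r$ holds throughout. By Lemma \ref{step} and the use of $\lceil C\log P\rceil$ batches, except with probability $1/12$ every target with $J(\beta_g,\beta_{g'})\le s$ has a passing candidate, in every iteration.

Let $g_0,g_1,\dots$ be the selected indices. They increase strictly, by the first claim of Lemma \ref{length}. Unless $g_{l+1}=G$, the interval $[\beta_{g_l},\beta_{g_{l+1}+1}]$ has $J>s$. The intervals with even $l$ have disjoint interiors, as do those with odd $l$. Lemma \ref{length} bounds the number of iterations by $\mathcal O(K\log(d/\epsilon))$, and each iteration takes two rounds. The output is an $\epsilon$-solution by Lemma \ref{central}.

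\textbf{Part 2:} Accelerated gradient descent over the tree takes $\mathcal O(D\sqrt\kappa\log(\kappa/\epsilon))$ steps \cite{scaman}. It remains to prove the bound with $K$.

Each $F_i$ is $NL$-smooth, because its Bregman divergence is at most $N$ times that of $F$. At a point $w$ with $\nabla F(w)\ne0$, put $b=\|\nabla F(w)\|/\mu\ge\|w-w^*\|$. The losses
\[
x\mapsto\frac{F_i(w+bx)-F_i(w)-b\ip{\nabla F_i(w)-\nabla F(w)}x}{2NLb^2}
\]
satisfy Assumption \ref{lip}. Run A-DFL on them with accuracy $1/(4N\kappa^2P_0^2)$, where $P_0=Nd\kappa$, and stop it at the round bound of Part 1. With probability at least $3/4$ this yields a point $w'$ with
\[
\|\nabla F(w')\|^2\le2L(F(w')-F^*)\le\|\nabla F(w)\|^2/P_0^2 .
\]
One more round checks this decrease of the gradient, and $w'$ replaces $w$ only if it holds.

Starting from $0$, $S=\lceil\log(\kappa/\epsilon)/\log P_0\rceil$ successes give an $\epsilon$-solution. By Markov's inequality, $6S$ attempts suffice with probability at least $3/4$. Each takes $\mathcal O(DK\log P_0)$ communication steps. \hfill$\square$

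\section{Proof of Proposition \ref{lower}}

\subsection{Preliminaries of Proof}
Let $A$ and $B$ be nodes at distance $D$. Let $v_1,\dots,v_M$, with $M=\lfloor d/2\rfloor$, be a uniformly random orthonormal system. Put
\begin{gather*}
\lambda=1-\frac1k,\qquad a=\frac1{16k},\qquad\mu_0=\frac1{32k^2},\\
\omega=2\sqrt{\log(16\tau_1d^2D)/d}\le\frac1{4k}.
\end{gather*}
For $1\le l\le M$, define
\[
y_l^A=\bigl((-1)^{l+1}a-\tfrac{\mu_0}2\bigr)\lambda^l,\qquad y_l^B=\bigl((-1)^la-\tfrac{\mu_0}2\bigr)\lambda^l .
\]
Both have absolute value at most $2a\lambda^l\le\lambda^l$. For $\nu\in\{A,B\}$ and $0\le j\le M$, let
\[
p_j^\nu=\sum_{l\le j}(\lambda^l-y_l^\nu)v_l,\qquad r_j=2\omega\sum_{j<l\le M}\lambda^l .
\]
Let $U_j$ be the set of $u\in\B$ with $\ip u{v_l}=0$ for $l\le j$ and $|\ip u{v_l}|\le\omega$ for $j<l\le M$. Let $I_A$ consist of $M$ and the even integers in $[0,M]$, and let $I_B$ consist of $M$ and the odd ones. Define
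\begin{gather*}
\mathcal K_\nu=\mathrm{conv}\bigcup_{j\in I_\nu}(p_j^\nu+r_jU_j),\\
F(w)=\tfrac12\dist(w,\mathcal K_A)^2+\tfrac12\dist(w,\mathcal K_B)^2+\tfrac{\mu_0}2\|w\|^2 .
\end{gather*}
Node $A$ holds $N$ times the first and third terms, node $B$ holds $N$ times the second, and all other losses are zero. The function $F$ is $(2+\mu_0)$-smooth and $\mu_0$-strongly convex. The ratio is $64k^2+1\le\kappa$, so a multiple of this instance satisfies Assumption \ref{smooth}.

\subsection{The Supporting Lemmas}

\begin{lemma}\label{opt}
The minimizer of $F$ is $w^*=\sum_{l\le M}\lambda^lv_l$.
\end{lemma}
\begin{proof}
Let $y^\nu=\sum_ly_l^\nu v_l=w^*-p_M^\nu$. We show that $p_M^\nu$ is the projection of $w^*$ onto $\mathcal K_\nu$. Then $\nabla F(w^*)=y^A+y^B+\mu_0w^*=0$.

Since $r_M=0$, it suffices to check that for $j\in I_\nu$ with $j<M$,
\begin{equation}\label{normal}
\sum_{l>j}y_l^\nu(\lambda^l-y_l^\nu)-r_j\omega\sum_{l>j}|y_l^\nu|\ge0 .
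\end{equation}
Let $S=\sum_{l>j}\lambda^{2l}$. Summing finite geometric series gives
\begin{gather*}
\sum_{l>j}(-1)^{l-j-1}\lambda^{2l}\ge\frac{1-\lambda^2}{1+\lambda^2}S\ge\frac Sk,\\
\Bigl(\sum_{l>j}\lambda^l\Bigr)^2\le\frac{1+\lambda}{1-\lambda}S\le2kS .
\end{gather*}
By the parity of $j$, the sign in front of $a$ in $y_l^\nu$ is $(-1)^{l-j-1}$. The left side of \eqref{normal} is therefore at least
\[
S\Bigl(\frac ak-\frac{\mu_0}2-4a^2-8ak\omega^2\Bigr)\ge\frac S{k^2}\Bigl(\frac1{16}-\frac1{64}-\frac1{64}-\frac1{32}\Bigr)=0 .\qedhere
\]
\end{proof}

Fix a \emph{level} $i\in I_\nu$ with $i<M$. Write $V_i=\mathrm{span}(v_1,\dots,v_i)$, and $w_\perp$ for the component of $w$ orthogonal to $V_i$. Call $w$ \emph{$i$-typical} if $|\ip w{v_l}|\le\omega\|w_\perp\|$ for all $l>i$. For $j\le i$, let $U_j^{(i)}\supseteq U_j$ be obtained by dropping the constraints with $l>i$. Put
\[
\mathcal K_\nu^{(i)}=\mathrm{conv}\bigcup_{j\in I_\nu,\,j\le i}\bigl(p_j^\nu+r_jU_j^{(i)}\bigr).
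\]
This set depends only on $v_1,\dots,v_i$.

\begin{lemma}\label{hide}
An $i$-typical point $w$ has the same projection onto $\mathcal K_\nu$ and onto $\mathcal K_\nu^{(i)}$.
\end{lemma}
\begin{proof}
Let $x$ be the projection of $w$ onto $\mathcal K_\nu^{(i)}$, and let $u=w-x$. The set $\mathcal K_\nu^{(i)}$ is invariant under all orthogonal maps that fix $V_i$ pointwise. By uniqueness of the projection, $x_\perp$ and $u_\perp$ are multiples of $w_\perp$. In particular, $u$ is $i$-typical.

Write $x$ as a convex combination of points $p_j^\nu+r_ju_j$ with $u_j\in U_j^{(i)}$. Replace each $u_j$ by its orthogonal projection onto $V_i+\mathbb Rw_\perp$. This leaves $x$ unchanged and, by typicality, puts $u_j$ in $U_j$. Thus $x\in\mathcal K_\nu$.

It remains to show that $\ip uz\le\ip ux$ for all $z\in p_j^\nu+r_jU_j$ and $j\in I_\nu$. For $j\le i$ this holds because $z\in\mathcal K_\nu^{(i)}$. For $j>i$, the set $U_j$ is orthogonal to $V_i$, so
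\begin{align*}
\ip uz&\le\ip u{p_i^\nu}+\Bigl(2\omega\sum_{i<l\le j}\lambda^l+r_j\Bigr)\|u_\perp\|\\
&=\ip u{p_i^\nu}+r_i\|u_\perp\| .
\end{align*}
The last expression is the maximum of $\ip u\cdot$ over $p_i^\nu+r_iU_i^{(i)}\subseteq\mathcal K_\nu^{(i)}$. It is therefore at most $\ip ux$.
\end{proof}

\subsection{Proof of Proposition \ref{lower}}
Suppose that an algorithm uses $R$ communication steps, where $R$ is less than the right side of \eqref{lb}. Fix its random seed. We allow it $\tau_1$ calls per node before each step and after the last. Put $i^*=\lfloor R/D\rfloor+2$. Then $i^*\le M/2$ and $i^*<\frac k2\log\frac1{2\epsilon}$.

\emph{Epoch} $e\ge0$ consists of the calls made when the number of completed steps lies in $[eD,(e+1)D)$. Consider a modified run in which, during epoch $e$, node $\nu$ is answered using $\mathcal K_\nu^{(i)}$ in place of $\mathcal K_\nu$. Here $i$ is the element of $\{e+1,e+2\}$ that lies in $I_\nu$.

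Information needs $D$ steps to travel between $A$ and $B$. A query of node $\nu$ in epoch $e$ thus depends only on its own earlier answers and on answers from earlier epochs. It is a function of $v_1,\dots,v_i$.

Given these vectors, each later $v_l$ is uniform on the unit sphere of a space of dimension at least $d/2$. By the standard bound on spherical caps, it violates $i$-typicality with probability at most $2e^{-d\omega^2/4}$. The two nodes make at most $2\tau_1dD$ calls, and there are at most $d/2$ indices $l$. So all queries are typical except with probability
\[
2\tau_1d^2D\,e^{-d\omega^2/4}=1/8 .
\]
When they are, Lemma \ref{hide} and induction over the calls show that the true run coincides with the modified run.

The output $\hat w$ of the modified run is a function of $v_1,\dots,v_{i^*}$. Given these, $x=\sum_{l>i^*}\lambda^lv_l$ is symmetrically distributed, so $\ip{\hat w}x\le0$ with probability at least $1/2$. On that event, Lemma \ref{opt} and $i^*\le M/2$ give
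\[
\|\hat w-w^*\|\ge\|x\|\ge\frac{\lambda^{i^*}}{\sqrt2}\|w^*\|>\epsilon\|w^*\|,
\]
where we used $\lambda\ge e^{-2/k}$.

The true run therefore fails with probability at least $3/8$. Averaging over the seed, some fixed choice of $v_1,\dots,v_M$ makes the algorithm fail with probability greater than $1/4$. \hfill$\square$

\section{Proof of Proposition \ref{bits}}

\subsection{Preliminaries of Proof}

\begin{fact}[\cite{klartag}]\label{kls}
An isotropic log-concave vector $y\in\mathbb R^d$ has Poincar\'e constant $\mathcal O(\log d)$. Hence there is $1\le\psi=\mathcal O(\sqrt{\log d})$ such that $\Var(y^\top Hy)\le\psi^2\|H\|_{\rm F}^2$ for all symmetric $H$.
\end{fact}

\begin{fact}[\cite{bhatia}]\label{metric}
On positive definite matrices, $\mathsf d(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_{\rm F}$ is the Riemannian distance for the length element $\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{\rm F}$. It is invariant under congruence.
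\end{fact}

We set
\[
\bar r=\frac{c_0}{100\psi},\qquad\alpha=\frac{\bar r}{5\sqrt{Nd}},\qquad\eta=\frac{\bar r}{100N}.
\]
The algorithm stops after $T=\mathcal O(\alpha^{-1}\log P)$ rounds, which is the claimed bound.

We take enough samples that, in all rounds and except with probability $1/4$,
\[
\|\tilde m_i-m_i\|_{\Sigma_i^{-1}}\le\eta,\qquad\mathsf d(\widetilde\Sigma_i,\Sigma_i)\le\eta .
\]
We also round finely enough that $\widehat\Sigma_i$ moves by at most $\eta$ in $\mathsf d$, and $\Delta_i$ by at most $\eta$ in $\|\cdot\|_{\Sigma_i}$. While $\rho\le\bar r$, Lemmas \ref{geom} and \ref{central} give $\|\theta_i\|\le P^{\mathcal O(1)}$ and $P^{-\mathcal O(1)}I\preceq\Sigma_i\preceq I$. So $\mathcal O(\log P)$ bits per number suffice. By Facts \ref{sample} and \ref{tail} and Chebyshev's inequality, the number of calls is polynomial in $d$ and $\log P$.

\subsection{The Supporting Lemmas}

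\begin{lemma}\label{speed}
Let $q_t\propto q_0e^{tU}$ be log-concave densities on $\B$, with $U$ bounded, and let $\sigma_t^2=\Var_{q_t}U$. Their means and covariances satisfy $\|\dot m\|_{\Sigma^{-1}}\le\sigma_t$ and $\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{\rm F}\le\psi\sigma_t$.
\end{lemma}
\begin{proof}
Let $y=\Sigma^{-1/2}(w-m)$. Then $\Sigma^{-1/2}\dot m=\mathrm{Cov}(y,U)$ and $\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}=\mathrm{Cov}(yy^\top,U)$. Pair these with a unit vector and with a symmetric matrix of unit Frobenius norm, and apply Cauchy--Schwarz and Fact \ref{kls}.
\end{proof}

\begin{lemma}\label{inv}
At the start of every round, $\rho(\Theta,\beta)\le\bar r$. Moreover, $\|\Delta\|_\Theta\le1.1\bar r$ and $\|z-m_i\|_{\Sigma_i^{-1}}\le1.1\bar r$ for all $i$.
\end{lemma}
\begin{proof}
At $\Theta=0$ and $\beta=0$, all means are zero and all covariances equal $I/(d+2)$. Lemma \ref{speed} with $U=-F_i$ and $\sigma_t\le1$ gives $\rho(0,\alpha)\le2\alpha\sqrt N\le\bar r$.

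Assume that $\rho\le\bar r$. After \eqref{comp}, $\widehat\Sigma_i$ is within a factor $e^{\gamma+2\eta}\le1.02$ of $\Sigma_i$. For a family $x=(x_i)$, write $|x|^2=\sum_i\|x_i\|^2_{\widehat\Sigma_i^{-1}}$. The point $z$ minimizes $|\tilde m-z|$, so $|\tilde m-z|\le1.03\bar r$. The two additional claims follow. By the definition of $z$, the family $\Delta$ is balanced.

After the change $\theta_i\to\theta_i+\Delta_i$, the mean is $m_i^+=m_i+\bar\Sigma_i\Delta_i$. By Lemma \ref{geom}, the covariances along this segment, and their average $\bar\Sigma_i$, are within a factor $1.122$ of $\widehat\Sigma_i$. Apart from the rounding of $\Delta_i$,
\[
m_i^+-z=(\bar\Sigma_i\widehat\Sigma_i^{-1}-I)(z-\tilde m_i)+(m_i-\tilde m_i).
\]
Hence $|m^+-z|\le0.122\cdot1.03\bar r+3\sqrt N\eta\le\bar r/5$.

Multiplying $(\theta_i,\beta)$ by $1+\alpha$ passes through densities proportional to $e^{-tV}$ with $1\le t\le1+\alpha$. Along them, $\Var V\le d$ by Fact \ref{varent}. By Lemma \ref{speed}, each covariance moves by at most $\psi\alpha\sqrt d\le0.01$ in $\mathsf d$, and so stays within a factor $1.14$ of $\widehat\Sigma_i$. The means move by at most $\sqrt{1.14}\,\alpha\sqrt{Nd}\le\bar r/4$ in $|\cdot|$. The new consensus error is at most $\sqrt{1.14}\,(\bar r/5+\bar r/4)<\bar r$.
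\end{proof}

\subsection{Proof of Proposition \ref{bits}}
By Lemmas \ref{inv} and \ref{central}, the output is an $\epsilon$-solution. It remains to count the bits.

In round $t$, let $n_{it}$ be the number of terms in \eqref{comp} at node $i$. Let $e_{it}$ be the distance $\mathsf d(\widehat\Sigma_i,\widetilde\Sigma_i)$ after the update and before rounding, and put $e_{i0}=0$. The update sets the transmitted $a_j$ to zero and leaves the others unchanged. So $e_{it}\le\gamma\sqrt d$, and the squared distance falls by at least $\gamma^2n_{it}$.

By the triangle inequality, the distance before the update is at most $e_{i,t-1}+x_{it}$. Here $x_{it}$ is $3\eta$ plus the distance between the true covariances of rounds $t-1$ and $t$. For $t=1$, the former is $I/(d+2)$. Lemmas \ref{geom} and \ref{speed} give
\[
x_{it}\le3\eta+\psi\bigl(\sqrt{1.1}\,\|\Delta_i\|_{\Sigma_i}+\alpha\sqrt d\bigr),
\]
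where $\Delta_i$ and $\Sigma_i$ belong to round $t-1$, and $\Delta_i=0$ for $t=1$. By Lemma \ref{inv}, $\sum_ix_{it}^2\le1$.

We have shown that $\gamma^2n_{it}\le(e_{i,t-1}+x_{it})^2-e_{it}^2$. Summing over $i$ and $t$ yields
\[
\gamma^2\sum_{i,t}n_{it}\le\sum_{i,t}\bigl(2\gamma\sqrt d\,x_{it}+x_{it}^2\bigr)\le T\bigl(2\gamma\sqrt{Nd}+1\bigr).
\]
The means and the $\Delta_i$ add $2N\le2\sqrt{Nd}$ vectors per round. In total, $\mathcal O(T\sqrt{Nd})=\mathcal O(Nd\sqrt{\log d}\,\log P)$ vectors are sent. Each has $\mathcal O(d\log P)$ bits, including a node label, and crosses each link at most once. \hfill$\square$

\end{document}
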